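\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}{Proposition}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[subsection]
\newtheorem{example}{Example}[subsection]
\newtheorem{remark}{Remark}[subsection]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Finite Termination of the Linear Scalarization Proximal Point Method for Strongly Pseudoconvex Objectives:\\ Obstructions, Random Weights and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

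\begin{abstract}
Papa Quiroz, Apolinario, Villacorta and Oliveira asked for finite convergence of their linear scalarization proximal point method in the quasiconvex case. We determine when it holds for $m$ strongly pseudoconvex $C^2$ objectives on $\R^n$ with bounded level sets, using bounded proximal parameters. For any prescribed weights that do not tend to the boundary of the orthant, the limits of the nonterminating runs are exactly the points where the Jacobian has rank less than $n$ and a strictly positive combination of the gradients vanishes. No continuous rule for adapting the weights and parameters avoids these points. Random weights behave differently. For analytic objectives and independent weights of full support, the method terminates almost surely from every starting point if and only if the Pareto set has nonempty interior. For generic $C^\infty$ problems in our class, termination from every starting point needs $n+1$ objectives with random weights and $2n$ with prescribed weights, and both numbers are sharp. A convex quadratic example also shows that two finite convergence theorems stated with the method, under a weak sharp minimum condition, fail as stated.

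\medskip
\noindent{\bf Keywords:} Multiobjective minimization, quasiconvex functions, proximal point methods, finite termination, random scalarization, lower bounds.
\end{abstract}

\section{Introduction}

Let $F=(F_1,\dots,F_m):\R^n\to\R^m$ have quasiconvex components. We study the problem
\begin{equation}\label{prob}
\min\{F(x):x\in\R^n\},
\end{equation}
which arises in consumer theory and in location theory.

Building on \cite{BIS,APO}, Papa Quiroz et al.\ \cite{PAVO} proposed the {\bf SPP} algorithm for \eqref{prob}. It chooses a unit vector of weights $z_k\in\R^m_+$ and a parameter $\alpha_k>0$, and moves from $x^k$ to any $x^{k+1}$ with
\begin{equation}\label{spp}
0\in\hat\partial\Big(\ip{F(\cdot)}{z_k}+\frac{\alpha_k}{2}\|\cdot-x^k\|^2+\delta_{\Omega(x^k)}\Big)(x^{k+1}).
\end{equation}
Here $\hat\partial$ is the Fr\'echet subdifferential and $\delta_{\Omega(x)}$ is the indicator function of $\Omega(x)=\{y:F(y)\preceq F(x)\}$. For continuously differentiable $F$, bounded $\alpha_k$ and a completeness assumption, they proved convergence to a Pareto critical point. They also stated finite convergence theorems for convex objectives with a weak sharp minimum, and they left finite convergence in the quasiconvex case as an open question.

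With one smooth objective the answer is negative, because a proximal step that lands on a critical point has length zero. With several objectives the Pareto set can have interior points, and the weights can be changed at every step. Our aim is to find exactly how much these two features allow.

The earlier work closest to ours is the following.
\begin{itemize}
\item Rockafellar \cite{Roc} and Ferris \cite{Fer} proved finite termination of the scalar convex proximal method at sharp and weak sharp minima. Bento, Cruz Neto and Soubeyran \cite{BCS} obtained a multiobjective result under a weak sharpness assumption, for convex objectives and an unconstrained iteration based on a maximum scalarization. We assume neither convexity nor sharpness, and our conditions are necessary as well as sufficient.
\item Bento et al.\ \cite{BCLMS} recently refined the multiobjective proximal method for nonconvex and pseudoconvex problems. They prove asymptotic convergence to Pareto critical points.
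\item Hamada et al.\ \cite{HHIKT} studied Pareto sets of strongly convex problems through their parametrization by weights. They showed that a drop in the rank of the Jacobian can pinch the Pareto set, and that generic perturbations remove such points when $n$ is large compared with $m$. We use the same parametrization, mainly for $m>n$.
\item The number $2n$, and the stable singularities that occur below it, come from Whitney's theory of immersions \cite{Whi}. Our construction of nonterminating runs is a topological shooting argument in the spirit of Wa\.zewski \cite{Waz}. The use of conditional escape probabilities to exclude limit points is standard in stochastic approximation, see Pemantle \cite{Pem}. The points we exclude, however, are minimizers and not unstable equilibria.
\end{itemize}

We call $F$ \emph{regular} if its components are $C^2$, strongly pseudoconvex and have bounded level sets. We call $p$ a \emph{singular Pareto point} if $\rank JF(p)<n$ and $JF(p)^T\lambda=0$ for some $\lambda\succ0$. For regular $F$ and bounded proximal parameters we prove three results.

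First, fix any sequence of weights that does not tend to the boundary of $\R^m_+$. Then the limits of the nonterminating runs are exactly the singular Pareto points. Each such point is still the limit of a nonterminating run when the weights and parameters depend continuously on all past iterates (Theorems \ref{necessary} and \ref{trap}).

Second, let $F$ be real analytic, and draw the weights independently from a law of full support. Then the algorithm terminates almost surely from every starting point if and only if the Pareto set has an interior point. If it has none, there is an open set of starting points from which no choice of weights or parameters gives termination (Theorem \ref{dichotomy}). The equivalence is false for $C^\infty$ objectives.

Third, translate the objectives of a $C^\infty$ problem by generic vectors. Then random weights give almost sure termination when $m\ge n+1$, and prescribed weights as above give termination when $m\ge 2n$. Neither bound can be lowered, in any dimension (Theorems \ref{upper} and \ref{lower}).

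Section 2 collects the tools we quote. Section 3 describes the problem, the algorithm and the geometry near a singular Pareto point. Section 4 contains the obstructions, Section 5 treats random weights, and Section 6 counts objectives. Section 7 gives examples, including a counterexample to the finite convergence theorems of \cite{PAVO}. Section 8 concludes. All references to \cite{PAVO} are to its arXiv version of October 2015.

\section{Preliminaries}

\subsection{Notation}

Norms are Euclidean, $e=(1,\dots,1)$, and $\proj_C$ is the projection onto a closed convex set $C$. The relations $\preceq$ and $\prec$ are the componentwise weak and strict inequalities. The set of admissible weights is $\Z=\{z\in\R^m_+:\|z\|=1\}$. The Jacobian $JF(x)$ has rows $\nabla F_i(x)^T$. Submanifolds are embedded.

A point $x$ is \emph{Pareto optimal} if $F(y)\preceq F(x)$ implies $F(y)=F(x)$. It is \emph{Pareto critical} if no $v$ satisfies $JF(x)v\prec0$. Pareto optimal points are Pareto critical. We write $P$ for the set of Pareto optimal points.

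\subsection{Quoted results}

Besides Brouwer's fixed point theorem and invariance of domain, we use the following facts.
\begin{enumerate}
\item[(F1)] For a matrix $A$, either $Av\prec0$ is solvable or $A^T\lambda=0$ for some nonzero $\lambda\succeq0$ (Gordan). Either $Av\preceq0$, $Av\ne0$ is solvable or $A^T\lambda=0$ for some $\lambda\succ0$ (Stiemke). See \cite[Chapter 2]{Man}.
\item[(F2)] If nonempty closed convex sets converge in the Painlev\'e--Kuratowski sense to a nonempty set, their projections converge pointwise. If a set is defined by finitely many $C^1$ inequalities, and the gradients active at $y$ have negative inner products with a common vector, then they generate the normal cone at $y$. See \cite[Chapters 4 and 6]{RW}.
\item[(F3)] If $(\Fc_k)$ is a filtration and $\mathcal B\in\sigma(\bigcup_k\Fc_k)$, then $\mathbb P(\mathcal B\mid\Fc_k)\to\mathbf 1_{\mathcal B}$ almost surely (L\'evy). See \cite[Chapter 4]{Dur}.
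\item[(F4)] A semianalytic subset of $\R^n$ is a countable union of connected analytic submanifolds. See \cite[Section 2]{BM}.
\item[(F5)] If a $C^\infty$ map $\Psi(x,a)$ is transversal to a submanifold, then so is $\Psi(\cdot,a)$ for almost every $a$. The $m\times n$ matrices of rank $s$ form a submanifold of codimension $(n-s)(m-s)$, with tangent space $\{A':A'(\ker A)\subset\im A\}$ at $A$. See \cite{GP,GG}.
\end{enumerate}

\section{The Problem and the Algorithm}

\subsection{Assumptions}

We consider two assumptions on the objectives.
\begin{description}
\item[$\bf(A_1)$] Each $F_i$ is $C^1$ and quasiconvex, and $\{y:F_i(y)\le F_i(x)\}$ is bounded for every $x$.
\item[$\bf(A_2)$] Each $F_i$ is $C^2$, and $\ip{\nabla^2F_i(x)v}{v}>0$ whenever $v\neq0$ and $\ip{\nabla F_i(x)}{v}=0$.
\end{description}
We call $F$ \emph{regular} if both hold. Assumption $\bf(A_2)$ is the second order form of strong pseudoconvexity \cite{DAZ}. Strongly convex $C^2$ functions satisfy both assumptions, and so does the nonconvex function $1-\exp(-\|x\|^2)$ used in \cite[Section 7]{PAVO}.

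Under $\bf(A_1)$ the sets $\Omega(x)$ are compact and convex, and they are uniformly bounded when $x$ ranges over a bounded set. The completeness assumption of \cite{PAVO} follows by compactness. Its nonnegativity assumption holds after adding constants to the $F_i$.

\subsection{The SPP algorithm}

Assume $\bf(A_1)$. We say that $y$ is a \emph{step from $x$} with data $(z,\alpha)\in\Z\times(0,\infty)$ if $y\in\Omega(x)$ and
\begin{equation}\label{vi}
\ip{JF(y)^Tz+\alpha(y-x)}{w-y}\ge0\qquad\text{for all }w\in\Omega(x).
\end{equation}
This is condition \eqref{spp}. It is also equivalent to
\begin{equation}\label{fix}
y=\proj_{\Omega(x)}\big(y-JF(y)^Tz-\alpha(y-x)\big).
\end{equation}
A step always exists. It is unique if $F$ is convex.

\begin{definition}
A \emph{run} is an infinite sequence $\{x^k\}$ in which $x^{k+1}$ is a step from $x^k$ with data $(z_k,\alpha_k)$. It \emph{terminates} if $\Omega(x^k)=\{x^k\}$ for some $k$. In that case $x^k$ is Pareto optimal and the run is constant from then on.
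\end{definition}

If $y$ is a step from $x$ and $w\in\Omega(y)$, then quasiconvexity gives $JF(y)(w-y)\preceq0$. Since $\Omega(y)\subset\Omega(x)$, inequality \eqref{vi} yields
\begin{equation}\label{key}
\sum_{i=1}^m z_i\,|\ip{\nabla F_i(y)}{w-y}|\le\alpha\|y-x\|\,\|w-y\|\qquad\text{for all }w\in\Omega(y).
\end{equation}

\begin{proposition}\label{known}
Under $\bf(A_1)$, every run converges to a point $\bar x\in\bigcap_k\Omega(x^k)$, and $\sum_k\|x^{k+1}-x^k\|^2\le\|x^0-\bar x\|^2$. If $\{\alpha_k\}$ is bounded, then $\bar x$ is Pareto critical.
\end{proposition}
\begin{proof}
See \cite{PAVO}: Proposition 4.3.1, the proof of Proposition 4.2.2, and Theorem 4.4.1.
\end{proof}

\begin{lemma}\label{basic}
Let $F$ be regular.
\begin{enumerate}
\item[(i)] If $y\ne x$ and $F_i(y)\le F_i(x)$, then $F_i<F_i(x)$ on the open segment $(x,y)$, and $\ip{\nabla F_i(x)}{y-x}<0$.
\item[(ii)] The conditions $x\in P$, $x$ is Pareto critical, and $\Omega(x)=\{x\}$ are equivalent. The set $P$ is compact and meets every $\Omega(x)$.
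\item[(iii)] The map $(x,w)\mapsto\proj_{\Omega(x)}(w)$ is continuous.
\item[(iv)] If $y$ is a step from $x$, then $y-x\in\im JF(y)^T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By $\bf(A_2)$, every critical point of $\varphi(s)=F_i(x+s(y-x))$ is a strict local minimum. So $\varphi$ cannot attain its maximum over $[0,1]$ in $(0,1)$, and therefore $\varphi<\varphi(0)$ there. This excludes both $\varphi'(0)>0$ and $\varphi'(0)=0$.

(ii) By (i), a Pareto critical point satisfies $\Omega(x)=\{x\}$. The other implications are clear. The set of Pareto critical points is closed. Each $x\in P\setminus\{0\}$ has $F_i(x)<F_i(0)$ for some $i$, so $P$ is bounded. A minimizer of $\sum_iF_i$ over $\Omega(x)$ lies in $P$.

(iii) The graph of $\Omega$ is closed, so by (F2) it suffices to prove inner semicontinuity at $x$. If $\Omega(x)=\{x\}$, it follows from $x'\in\Omega(x')$. Otherwise, by (i), the points $w$ with $F(w)\prec F(x)$ are dense in $\Omega(x)$, and each of them lies in $\Omega(x')$ for $x'$ near $x$.

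(iv) Suppose $y\ne x$. If $F_i(y)=F_i(x)$, then $\ip{\nabla F_i(y)}{x-y}<0$ by (i). By (F2) the normal cone to $\Omega(x)$ at $y$ lies in $\im JF(y)^T$. Now use \eqref{vi}.
\end{proof}

The algorithm of \cite{PAVO} stops when $x^{k+1}=x^k$ or when $x^{k+1}$ is Pareto critical. By \eqref{key} and Lemma \ref{basic}, for regular $F$ this test is eventually met if and only if the run terminates.

\subsection{Singular Pareto points}\label{sing}

\begin{definition}
The set of \emph{singular Pareto points} of $F$ is
\[
S=\{p\in\R^n:\ \rank JF(p)<n\ \text{ and }\ JF(p)^T\lambda=0\text{ for some }\lambda\succ0\}.
\]
\end{definition}

Let $F$ be regular. Points of $S$ are Pareto critical, so $S\subset P$. For a given point $p$ we write
\[
A=JF(p),\qquad K=\ker A,\qquad \Pi=\proj_{K^\perp},\qquad H_i=\nabla^2F_i(p).
\]
By $\bf(A_2)$ there is $\mu>0$ with $\ip{H_iv}{v}\ge\mu\|v\|^2$ for all $v\in K$ and all $i$.

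If $p\in S$ has multiplier $\lambda\succ0$, then $Au\preceq0$ forces $Au=0$, because $\ip{\lambda}{Au}=0$. By compactness there is $\kappa>0$ such that
\begin{equation}\label{kappa}
\max_i(Au)_i\ge\kappa\|\Pi u\|\qquad\text{for all }u\in\R^n.
\end{equation}
The next lemma shows that the sets $\Omega(x)$ near $p$ are thin in the directions of $K^\perp$.

\begin{lemma}\label{local}
Let $F$ be regular and $p\in S$. There are $C\ge1$ and $\rho>0$ such that the following hold whenever $\|x-p\|\le\rho$.
\begin{enumerate}
\item[(i)] Every $y\in\Omega(x)$ satisfies $\|y-p\|\le C\|x-p\|$ and $\|\Pi(y-x)\|\le C\|x-p\|\,\|y-x\|$.
\item[(ii)] If $y$ is a step from $x$, with any data, and $\rank JF(y)=\rank A$, then $y=x$.
\item[(iii)] If $x\in P$, then $\|x-p\|\le C\|\Pi(x-p)\|$. In particular, $p$ is not an interior point of $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $\delta=\max\{\|x-p\|,\|y-p\|\}$. The map $\Omega$ is locally bounded with closed graph, and $\Omega(p)=\{p\}$. Hence $\delta\to0$ as $x\to p$, uniformly in $y\in\Omega(x)$. The mean value theorem and $F(y)\preceq F(x)$ give $A(y-x)\preceq O(\delta\|y-x\|)\,e$. By \eqref{kappa},
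\begin{equation}\label{thin}
\|\Pi(y-x)\|=O(\delta\|y-x\|).
\end{equation}
In particular $\|\Pi(y-p)\|\le\|x-p\|+O(\delta^2)$.

The function $f=\ip{\lambda}{F}$ has zero gradient at $p$, and its Hessian there is positive definite on $K$. So for suitable $c_1,c_2>0$,
\[
c_1\|y-p\|^2-c_2\|\Pi(y-p)\|^2\le f(y)-f(p)\le f(x)-f(p)\le c_2\|x-p\|^2 .
\]
It follows that $\delta^2=O(\|x-p\|^2+\delta^4)$. Thus $\delta=O(\|x-p\|)$, and \eqref{thin} completes the proof.

(ii) As $y\to p$ with $\rank JF(y)=\rank A$, the subspace $\im JF(y)^T$ tends to $K^\perp$. For small $\rho$, Lemma \ref{basic}(iv) therefore gives $\|\Pi(y-x)\|\ge\frac12\|y-x\|$. If also $C\rho<\frac12$, part (i) forces $y=x$.

(iii) Write $x=p+u+v$ with $u\in K^\perp$ and $v\in K$. We may assume $v\ne0$. For every $i$,
\[
\ip{\nabla F_i(x)}{v}\ge\|v\|\big(\mu\|v\|-\|H_i\|\,\|u\|-o(\|x-p\|)\big).
\]
Since $x$ is Pareto critical, the left side is nonpositive for some $i$. Hence $\|v\|=O(\|u\|)$. The last assertion follows because $K\ne\{0\}$.
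\end{proof}

\section{Obstructions to Finite Termination}

\subsection{Limits of nonterminating runs}

In this subsection the data satisfy the following assumption.
\begin{description}
\item[$\bf(A_3)$] There are $\bar\alpha,c>0$ such that $\alpha_k\le\bar\alpha$ for all $k$, and $z_k\succeq ce$ for infinitely many $k$.
\end{description}
The first result does not need $\bf(A_2)$.

\begin{proposition}
Assume $\bf(A_1)$ and $\bf(A_3)$, and put $\sigma(x)=\min_{\|v\|=1}\|JF(x)v\|$. A run whose limit $\bar x$ has $\sigma(\bar x)>0$ terminates. If $z_k\succeq ce$ for all $k$ and $\sigma\ge\sigma_0>0$ on $\Omega(x^0)$, it terminates within $1+(\bar\alpha D/(c\sigma_0))^2$ steps, where $D$ is the diameter of $\Omega(x^0)$.
\end{proposition}
\begin{proof}
If $z_k\succeq ce$ and $\Omega(x^{k+1})\ne\{x^{k+1}\}$, then \eqref{key} gives $c\,\sigma(x^{k+1})\le\bar\alpha\|x^{k+1}-x^k\|$. Both claims follow from $\sum_k\|x^{k+1}-x^k\|^2\le D^2$.
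\end{proof}

\begin{theorem}\label{necessary}
Let $F$ be regular and assume $\bf(A_3)$. The limit of every nonterminating run belongs to $S$.
\end{theorem}
\begin{proof}
Let $p\in P$ be the limit. Let $k\to\infty$ along the indices with $z_k\succeq ce$, and write $y=x^{k+1}$ and $r=\|y-p\|$. We have $r>0$, since $y\notin P$. By \eqref{key} and $JF(y)\to A$,
\begin{equation}\label{little}
\|A(w-y)\|=o(\|w-y\|)\qquad\text{uniformly in }w\in\Omega(y).
\end{equation}
Taking $w=p$ shows that all cluster points of $(y-p)/r$ lie in $K$. So $K\ne\{0\}$. Moreover, for large $k$ the midpoint $y'=(y+p)/2$ satisfies
\[
F_i(y')=\tfrac12\big(F_i(y)+F_i(p)\big)-\tfrac18\ip{H_i(y-p)}{y-p}+o(r^2)\le F_i(y)-\tfrac19\mu r^2 .
\]

Suppose that $p$ has no positive multiplier. By (F1) there is a unit vector $v$ with $Av\preceq0$ and $Av\neq0$. For $s\in(0,1)$ put $w=y'+srv$. There is a constant $L$, independent of $s$ and $k$, such that
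\[
F_i(w)\le F_i(y')+sr(Av)_i+Lsr^2 .
\]
Fix $s$ with $Ls\le\mu/9$. Then $w\in\Omega(y)$ for large $k$. By \eqref{little},
\[
srAv=A(w-y)+\tfrac12A(y-p)=o(r),
\]
which contradicts $Av\ne0$.
\end{proof}

\subsection{Every singular Pareto point traps a run}

A \emph{continuous rule} is a sequence of continuous maps $(\R^n)^{k+1}\to\Z\times(0,\infty)$ that give $(z_k,\alpha_k)$ as a function of $(x^0,\dots,x^k)$. The maps may depend on $F$ in any way. Prescribed sequences of data are a special case.

\begin{theorem}\label{trap}
Let $F$ be regular, let $p\in S$, and fix a continuous rule. For every sufficiently small $v\in K\setminus\{0\}$ there is a nonterminating run that follows the rule and has $x^0=p+v+O(\|v\|^2)$. If its proximal parameters are bounded, it converges to $p$.

Consequently, for any prescribed data satisfying $\bf(A_3)$, the set of limits of nonterminating runs is exactly $S$. In particular, all runs terminate if and only if $S=\emptyset$.
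\end{theorem}
\begin{proof}
Take $C$ and $\rho$ from Lemma \ref{local}, and put $C'=4C(C+1)$. Let $v\in K\setminus\{0\}$ satisfy $2C\|v\|\le\rho$ and $C'\|v\|\le1$. Define
\[
D=\{u\in K^\perp:\|u\|\le\|v\|\},\qquad b_i=\max_{u\in D}F_i(p+v+u),\qquad Q=\{x:F(x)\preceq b\}.
\]
The set $Q$ is compact and convex, and $\Omega(x)\subset Q$ for all $x\in Q$.

Fix $N\ge1$. Given $(u,x^1,\dots,x^N)\in D\times Q^N$, put $x^0=p+v+u$ and let $(z_k,\alpha_k)$ be given by the rule. Define a new element of $D\times Q^N$ by
\begin{align*}
\tilde u&=\proj_D\big(\Pi(x^0-x^N)\big),\\
\tilde x^{k+1}&=\proj_{\Omega(x^k)}\big(x^{k+1}-JF(x^{k+1})^Tz_k-\alpha_k(x^{k+1}-x^k)\big),\qquad 0\le k<N.
\end{align*}
This map is continuous by Lemma \ref{basic}(iii), so it has a fixed point.

At the fixed point, $x^{k+1}$ is a step from $x^k$ by \eqref{fix}. Hence $x^N\in\Omega(x^0)$. Since $\|x^0-p\|\le2\|v\|$, Lemma \ref{local}(i) gives
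\[
\|\Pi(x^0-x^N)\|\le C'\|v\|^2\le\|v\|.
\]
So $u=\Pi(x^0-x^N)$. We also have $u=\Pi(x^0-p)$, and therefore $x^N-p\in K$. Thus $\ip{\nabla F_i(p)}{x^N-p}=0$ for all $i$, and Lemma \ref{basic}(i) gives $F(p)\preceq F(x^N)$. It follows that $p\in\Omega(x^k)$ for all $k\le N$.

Let $N\to\infty$ and extract a diagonal subsequence. Relation \eqref{fix} passes to the limit. We obtain a run that follows the rule, with $\|x^0-p-v\|\le C'\|v\|^2$, $x^0\neq p$, and $p\in\Omega(x^k)$ for every $k$.

All its iterates lie in $\Omega(x^0)$, hence within distance $\rho$ of $p$. By Lemma \ref{local}(ii), $x^k\ne p$ implies $x^{k+1}\ne p$. So every $\Omega(x^k)$ contains the two distinct points $x^k$ and $p$, and the run does not terminate. If the parameters are bounded, the limit $\bar x$ lies in $P$, and $p\in\Omega(\bar x)=\{\bar x\}$.

The last assertions follow by combining this with Theorem \ref{necessary}.
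\end{proof}

\subsection{Pareto sets without interior}\label{par}

We parametrize $P$ by weights, as in \cite{HHIKT}, after the classical exponential convexification. Let $F$ be regular, and let $B$ be a closed ball containing $P$ in its interior. By $\bf(A_2)$ and compactness, $\nabla^2F_i+\gamma\nabla F_i\nabla F_i^T$ is positive definite on $B$ for large $\gamma$. So the functions $G_i=\exp(\gamma F_i)$ have positive definite Hessians on $B$. The rows of $JG$ are positive multiples of those of $JF$.

For $\lambda\in\R^m_+\setminus\{0\}$, let $\chi(\lambda)$ be the unique minimizer of $\ip{\lambda}{G}$ on $B$. The map $\chi$ is continuous. Since $\Omega(\chi(\lambda))$ meets $P$, uniqueness gives $\chi(\lambda)\in P$. Therefore $\chi(\lambda)$ is the only solution in $B$ of $JG(x)^T\lambda=0$. By (F1), $\chi$ maps onto $P$.

By the implicit function theorem, $\chi$ is $C^1$ on $\{\lambda\succ0\}$, and it is analytic there if $F$ is analytic. Its derivative is $-(\sum_i\lambda_i\nabla^2G_i)^{-1}JG^T$, evaluated at $\chi(\lambda)$. This matrix has the same rank as $JF(\chi(\lambda))$.

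\begin{lemma}\label{interior}
Let $F$ be regular and let $s^*$ be the largest rank of $JF$ on $P$. This rank is attained at $\chi(\lambda)$ for some $\lambda\succ0$. The set $P$ has an interior point if and only if $s^*=n$.
\end{lemma}
\begin{proof}
The points $\chi(\lambda)$ with $\lambda\succ0$ are dense in $P$, and the rank is lower semicontinuous. This proves the first claim. If $s^*=n$, then $\chi$ is a submersion at some $\lambda$, so $P$ has an interior point. If $s^*<n$, then all these points lie in $S$. By Lemma \ref{local}(iii) none of them is interior to $P$. By density, $P$ has empty interior.
\end{proof}

\begin{theorem}\label{never}
Let $F$ be regular. Suppose that $JF$ has constant rank on a neighborhood in $P$ of some $p\in S$. Then there is a nonempty open set of starting points from which no run terminates, whatever the weights and proximal parameters. The hypothesis holds whenever $P$ has empty interior.
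\end{theorem}
\begin{proof}
For $\varepsilon>0$ the set $\{x\notin P:\|x-p\|<\varepsilon\}$ is open, and it is nonempty by Lemma \ref{local}(iii). A run that starts in it stays within distance $C\varepsilon$ of $p$. If $\varepsilon$ is small, Lemma \ref{local}(ii) shows that $x^{k+1}\in P$ implies $x^k=x^{k+1}$. So the run never enters $P$.

If $P$ has empty interior, Lemma \ref{interior} gives a point $p\in S$ of rank $s^*$. By lower semicontinuity and maximality, all nearby points of $P$ have rank $s^*$.
\end{proof}

\section{Random Weights}

Throughout this section $F$ is regular, $\{\alpha_k\}\subset(0,\bar\alpha]$ is a deterministic sequence, and $\nu$ is a probability measure with support $\Z$. The uniform measure is an example.

\begin{definition}
A \emph{random run} is a run adapted to a filtration $(\Fc_k)$, in which each $z_k$ has law $\nu$, is $\Fc_{k+1}$-measurable, and is independent of $\Fc_k$.
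\end{definition}

The starting point is arbitrary. If a step is not unique, it may be selected in any measurable way that does not use future weights. We will show that a run approaching a singular point has repeated chances to cut that point, together with a thin set around it, out of $\Omega(x^k)$.

\subsection{A model problem}

Fix $p\in S$, with the notation of Subsection \ref{sing}. For $X=(U,V)\in K^\perp\times K$ define
\[
h(V)=\big(\tfrac12\ip{H_iV}{V}\big)_{i=1}^m,\qquad \hat F(X)=AU+h(V),\qquad \hat\Omega(X)=\{Y:\hat F(Y)\preceq\hat F(X)\}.
\]
Let $\lambda^*\succ0$ satisfy $A^T\lambda^*=0$. Every $(U',V')\in\hat\Omega(X)$ satisfies
\begin{equation}\label{width}
\ip{\lambda^*}{h(V')}\le\ip{\lambda^*}{h(V)},\qquad \kappa\|U'-U\|\le\max_ih_i(V),
\end{equation}
where the second inequality comes from \eqref{kappa}. Hence the convex set $\hat\Omega(X)$ is compact, and it equals $\{X\}$ when $V=0$. When $V\ne0$ we have $\hat F(U,0)\prec\hat F(X)$, so the strictly feasible points are dense in $\hat\Omega(X)$.

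A \emph{model step} from $X$ with data $(z,\beta)\in\Z\times[0,\bar\alpha]$ is a solution $X'=(U',V')$ of the convex problem
\begin{equation}\label{model}
\min\Big\{\ip{z}{\hat F(X')}+\frac\beta2\|V'-V\|^2:\ X'\in\hat\Omega(X)\Big\}.
\end{equation}
All solutions have the same component $V'$, by strict convexity. A \emph{model run} is a sequence of model steps. The model is related to the algorithm by the change of variables
\[
\phi_r(U,V)=p+r^2U+rV .
\]

\begin{lemma}\label{limit}
Let $X_j\to X$ and $(z_j,\beta_j)\to(z,\beta)$. Suppose that either
\begin{enumerate}
\item[(a)] $r_j\downarrow0$ and $\phi_{r_j}(X_j')$ is a step from $\phi_{r_j}(X_j)$ with data $(z_j,\beta_j)$, or
\item[(b)] $X_j'$ is a model step from $X_j$ with data $(z_j,\beta_j)$.
\end{enumerate}
Then $\{X'_j\}$ is bounded, and its cluster points are model steps from $X$ with data $(z,\beta)$.
\end{lemma}
\begin{proof}
Consider (a). Boundedness follows from Lemma \ref{local}(i). Since $F$ is $C^2$, the maps $\hat F_j=(F\circ\phi_{r_j}-F(p))/r_j^2$ converge to $\hat F$ together with their first derivatives, uniformly on bounded sets. So a cluster point $X'$ lies in $\hat\Omega(X)$. If $V=0$ there is nothing more to prove.

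Let $V\neq0$, and let $Y=(U_Y,V_Y)$ satisfy $\hat F(Y)\prec\hat F(X)$. For large $j$ we may take $w=\phi_{r_j}(Y)$ in \eqref{vi}. Dividing by $r_j^2$ gives
\[
\ip{z_j}{J\hat F_j(X_j')(Y-X_j')}+\beta_j\ip{V_j'-V_j}{V_Y-V_j'}+\beta_jr_j^2\ip{U_j'-U_j}{U_Y-U_j'}\ge0 .
\]
The limit of this inequality is the first order optimality condition for \eqref{model} at $X'$, tested against $Y$. By density it holds for all $Y\in\hat\Omega(X)$, so $X'$ solves \eqref{model}.

In case (b), boundedness follows from \eqref{width}. The same argument then applies, with $\hat F_j=\hat F$ and without the last term.
\end{proof}

The next lemma is the central step. It shows that one suitably chosen weight, used a finite number of times, moves the whole feasible set off a given hyperplane.

\begin{lemma}\label{steer}
Let $X^0=(U^0,V^0)$ with $V^0\ne0$, let $\ell\in K^\perp\setminus\{0\}$, and let $\beta_0,\beta_1,\ldots\in[0,\bar\alpha]$. There are $z\in\Z$ and $N\ge1$ such that, for every model run $X^0,\dots,X^N$ with data $(z,\beta_j)$, the set $\hat\Omega(X^N)$ is disjoint from the hyperplane $\{(U,V):\ip{\ell}{U}=0\}$.
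\end{lemma}
\begin{proof}
\emph{Step 1: a weight that leaves room in the $U$ direction.} The set
\[
\Lambda=\{\lambda\succeq0:A^T\lambda=0,\ \ip{\lambda}{e}=1\}
\]
is nonempty, compact and convex. For $\lambda\in\Lambda$, let $V(\lambda)$ minimize
\[
\ip{\lambda/\|\lambda\|}{h(V)}+\frac{\beta_0}2\|V-V^0\|^2
\]
over $K$, and put $g(\lambda)=h(V(\lambda))-h(V^0)$. The map $g$ is continuous. The point $V^0\neq0$ is not the minimizer, so $\ip{\lambda}{g(\lambda)}<0$.

Let $\lambda^0$ be a fixed point of $\lambda\mapsto\proj_\Lambda(\lambda+g(\lambda))$. Then
\[
\ip{\lambda}{g(\lambda^0)}\le\ip{\lambda^0}{g(\lambda^0)}<0\qquad\text{for all }\lambda\in\Lambda .
\]
It follows that
\begin{equation}\label{slack}
AW+g(\lambda^0)\prec0\qquad\text{for some }W\in K^\perp .
\end{equation}
Indeed, otherwise we could separate $g(\lambda^0)+\im A$ from the open negative orthant. This would give $\lambda\in\Lambda$ with $\ip{\lambda}{g(\lambda^0)}\ge0$.

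\emph{Step 2: runs with the weight $\bar z=\lambda^0/\|\lambda^0\|$.} For this weight the objective of \eqref{model} does not depend on $U'$, and the constraint reads $A(U'-U)\preceq h(V)-h(V')$. Hence all model runs from $X^0$ with data $(\bar z,\beta_j)$ have the same $V$ components, which we denote by $\bar V^j$. By \eqref{slack} we have $\bar V^1=V(\lambda^0)$.

Test the optimality of $(U^{j+1},\bar V^{j+1})$ against the feasible point $(U^{j+1},0)$. Since $\ip{\bar z}{e}\ge1$, this gives $(\mu+\beta_j)\|\bar V^{j+1}\|\le\beta_j\|\bar V^j\|$. Thus $\bar V^j\to0$.

The polytopes
\[
Q_j=\{W\in K^\perp:AW\preceq h(\bar V^j)-h(\bar V^{j+1})\}
\]
are nonempty and compact. By \eqref{slack}, $Q_0$ has interior points in $K^\perp$. Put $a_j^\pm=\max_{W\in Q_j}\ip{\pm\ell}{W}$. Then $a_j^++a_j^-\ge0$ for all $j$, and $\omega=a_0^++a_0^->0$. Fix $N\geq1$ such that
\begin{equation}\label{N}
\kappa^{-1}\|\ell\|\max_ih_i(\bar V^N)<\omega/4 .
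\end{equation}
The two numbers $\ip{\pm\ell}{U^0}+\sum_{j<N}a_j^\pm$ have sum at least $\omega$. Replacing $\ell$ by $-\ell$ if necessary, we may assume that
\begin{equation}\label{half}
\ip{\ell}{U^0}+\sum_{j<N}a_j^+\ge\omega/2 .
\end{equation}

\emph{Step 3: tilting the weight.} Since $\ell\in\im A^T$, there is $\zeta$ with $A^T\zeta=-\ell$. By adding a multiple of $\lambda^*$ we may take $\zeta\succeq0$. For $\varepsilon>0$ put
\[
z^\varepsilon=\frac{\bar z+\varepsilon\zeta}{\|\bar z+\varepsilon\zeta\|}\in\Z .
\]
Consider model runs $X^j=(U^j,V^j)$, $j\le N$, with data $(z^\varepsilon,\beta_j)$. By Lemma \ref{limit}(b), $V^j\to\bar V^j$ as $\varepsilon\to0$, uniformly over these runs.

The vector $A^Tz^\varepsilon$ is a negative multiple of $\ell$. Hence the increment $U^{j+1}-U^j$ solves the linear program
\[
\max\{\ip{\ell}{W}:W\in K^\perp,\ AW\preceq h(V^j)-h(V^{j+1})\}.
\]
By duality, the optimal value is the minimum of finitely many linear functions of the right-hand side, wherever the program is feasible. So it tends to $a_j^+$.

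Therefore $\ip{\ell}{U^N}$ tends to the left side of \eqref{half}, uniformly over the runs. By \eqref{width} and \eqref{N}, for small $\varepsilon$ we have $\ip{\ell}{U}>0$ on all of $\hat\Omega(X^N)$. Take $z=z^\varepsilon$.
\end{proof}

\subsection{Almost sure termination}

Let $M\subset\R^n$ be a $C^1$ submanifold, let $N\geq 1$, and let $\mathcal O\subset\Z$ be relatively open. Denote by $E_k(M,N,\mathcal O)$ the set of points $x$ with the following property: any $N$ consecutive steps from $x$, with weights in $\mathcal O$ and parameters $\alpha_k,\dots,\alpha_{k+N-1}$, end at a point $y$ such that
\[
\Omega(y)\cap P\cap M=\emptyset .
\]
By \eqref{fix} and Lemma \ref{basic}(iii), being a step is a closed condition. So the complement of $E_k(M,N,\mathcal O)$ is the projection of a $\sigma$-compact set, and $E_k(M,N,\mathcal O)$ is a Borel set.

\begin{proposition}\label{escape}
Let a nonterminating run converge to $p\in S\cap M$, where $\dim M<\rank JF(p)$. Then there are $N$ and a nonempty open $\mathcal O\subset\Z$ such that $x^k\in E_k(M,N,\mathcal O)$ for infinitely many $k$.
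\end{proposition}
\begin{proof}
Put $r_k=\|x^k-p\|>0$. Since $p\in\Omega(x^k)$, Lemma \ref{local}(i) gives $\|\Pi(x^k-p)\|\le Cr_k^2$ for large $k$. So along a subsequence we have
\[
\phi_{r_k}^{-1}(x^k)\to X^0=(U^0,V^0)\ \text{ with }\|V^0\|=1,\qquad \alpha_{k+j}\to\beta_j\ \text{ for every }j\ge0 .
\]
Since $\dim M+\dim K<n$, there is $\ell\ne0$ orthogonal both to $K$ and to the tangent space of $M$ at $p$. Take $z$ and $N$ from Lemma \ref{steer}.

Suppose that the conclusion fails for this $N$ and every open neighborhood $\mathcal O$ of $z$. Then along a further subsequence there are $N$ steps from $x^k$, with weights tending to $z$, that end at a point $y_k$, and there is $q_k\in\Omega(y_k)\cap P\cap M$.

Since $q_k\in\Omega(x^k)$, the points $\phi_{r_k}^{-1}(q_k)$ are bounded by Lemma \ref{local}(i). Apply Lemma \ref{limit}(a) $N$ times and pass to a subsequence. The rescaled steps converge to a model run $X^0,\dots,X^N$ with data $(z,\beta_j)$, and $\phi_{r_k}^{-1}(q_k)$ converges to some $(U,V)\in\hat\Omega(X^N)$.

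Because $q_k\in P$, Lemma \ref{local}(iii) gives $\|q_k-p\|\le C\|\Pi(q_k-p)\|=O(r_k^2)$. Because $q_k\in M$,
\[
\ip{\ell}{q_k-p}=o(\|q_k-p\|)=o(r_k^2).
\]
Hence $\ip{\ell}{U}=0$, contrary to Lemma \ref{steer}.
\end{proof}

\begin{theorem}\label{random}
Let $F$ be regular. Suppose there is a countable family of $C^1$ submanifolds of $\R^n$ such that each $p\in S$ lies on a member $M$ with $\dim M<\rank JF(p)$. Then every random run terminates almost surely.
\end{theorem}
\begin{proof}
For a member $M$ of the family, let $\mathcal B_M$ be the event that the run does not terminate and its limit $p$ satisfies $p\in S\cap M$ and $\dim M<\rank JF(p)$. This event is measurable, as $S$ and $M$ are $\sigma$-compact. Assumption $\bf(A_3)$ holds almost surely. By Theorem \ref{necessary}, it suffices to show that $\mathbb P(\mathcal B_M)=0$.

The limit of the run lies in $\Omega(x^j)\cap P$ for every $j$. So if $x^k\in E_k(M,N,\mathcal O)$ and $z_k,\dots,z_{k+N-1}\in\mathcal O$, the limit is not in $M$. Hence, almost surely,
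\[
\mathbb P(\mathcal B_M\mid\Fc_k)\le1-\nu(\mathcal O)^N\qquad\text{on the event }\{x^k\in E_k(M,N,\mathcal O)\}.
\]
This holds simultaneously for all $k$, all $N$, and all nonempty $\mathcal O$ in a countable base of $\Z$. Each such $\mathcal O$ has $\nu(\mathcal O)>0$.

The set $\mathcal O$ in Proposition \ref{escape} can be shrunk to a member of the base. Therefore $\liminf_k\mathbb P(\mathcal B_M\mid\Fc_k)<1$ almost surely on $\mathcal B_M$. By (F3), this conditional probability tends to $1$ almost surely on $\mathcal B_M$. So $\mathbb P(\mathcal B_M)=0$.
\end{proof}

\subsection{The analytic case}

\begin{theorem}\label{dichotomy}
Let $F$ be regular and real analytic.
\begin{enumerate}
\item[(i)] If $P$ has an interior point, then every random run, from any starting point, almost surely reaches a Pareto optimal point in finitely many steps.
\item[(ii)] If $P$ has no interior point, there is a nonempty open set of starting points from which no run terminates, whatever the weights and proximal parameters.
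\end{enumerate}
\end{theorem}
\begin{proof}
Part (ii) is contained in Theorem \ref{never}. For (i) we verify the hypothesis of Theorem \ref{random}, using $G$ and $\chi$ from Subsection \ref{par}.

The function $\lambda\mapsto\det\big(JF(\chi(\lambda))^TJF(\chi(\lambda))\big)$ is analytic on the connected set $\{\lambda\succ0\}$. By Lemma \ref{interior} it is not identically zero. So its zero set $\Gamma$ has empty interior in $\R^m$.

For $s<n$ the set $\{x:\rank JF(x)=s\}$ is semianalytic. By (F4) it is a countable union of connected analytic submanifolds. Let $M$ be one of them that meets $S$, and put
\[
\mathcal M=\{(x,\lambda):x\in M,\ \lambda\succ0,\ JG(x)^T\lambda=0\}.
\]
This is a nonempty open subset of a vector bundle of rank $m-s$ over $M$. So it is a manifold of dimension $\dim M+m-s$.

If $(x,\lambda)\in\mathcal M$, then $x\in P$, and therefore $x=\chi(\lambda)$. Thus $(x,\lambda)\mapsto\lambda$ is a continuous injection of $\mathcal M$ into $\Gamma$. By invariance of domain, $\dim\mathcal M<m$. This means $\dim M<s$, as required.
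\end{proof}

\begin{remark}
Theorems \ref{trap} and \ref{dichotomy} are compatible, because the starting point in Theorem \ref{trap} depends on the whole sequence of weights. Suppose that $F$ is also convex, so that runs are unique, and that $P$ has an interior point. By Fubini's theorem, almost every sequence of weights then gives termination from almost every starting point. If $S\ne\emptyset$, no sequence gives termination from all starting points.
\end{remark}

\section{The Number of Objectives}

\subsection{Generic termination}

Linear perturbations can destroy quasiconvexity, so we perturb by translations. For $a=(a_1,\dots,a_m)\in(\R^n)^m$, let $F^a$ have components $F_i(\cdot-a_i)$. If $F$ is regular, so is $F^a$.

\begin{theorem}\label{upper}
Let $F$ be regular and $C^\infty$. For almost every $a$ the following hold.
\begin{enumerate}
\item[(i)] If $m\ge n+1$, every random run for $F^a$ terminates almost surely.
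\item[(ii)] If $m\ge2n$, every run for $F^a$ that satisfies $\bf(A_3)$ terminates.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Psi(x,a)=JF^a(x)$, and put $K=\ker\Psi(x,a)$. Moving $a_i$ in a direction $v\in K$ changes only the $i$th row of $\Psi$, with derivative $-(\nabla^2F_i(x-a_i)v)^T$. By $\bf(A_2)$ this Hessian is positive definite on $K$. So the restriction of that derivative to $K$ can be any linear form on $K$. By the description of the tangent spaces in (F5), $\Psi$ is transversal to the manifold of matrices of rank $s$, for each $s$.

By (F5), for almost every $a$ and each $s<n$, the set $\{x:\rank JF^a(x)=s\}$ is empty or is a submanifold of dimension
\[
n-(n-s)(m-s).
\]
If $m\ge n+1$, this dimension is at most $n-2(n-s)<s$, and Theorem \ref{random} applies. If $m\ge2n$, it is at most $2n-1-m<0$. Then $F^a$ has no singular Pareto point, and Theorem \ref{necessary} applies.
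\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{lower}
Both bounds in Theorem \ref{upper} are sharp for every $n$.
\begin{enumerate}
\item[(i)] If $m\le n$, then every regular $F$ has a nonempty open set of starting points from which no run terminates.
\item[(ii)] If $n+1\le m\le2n-1$, there are a strongly convex quadratic $F$ and $\delta>0$ with the following property. For every regular $\tilde F$ with $\|J\tilde F-JF\|\le\delta$ on the unit ball, every continuous rule has a nonterminating run. In particular, this holds for $\tilde F=F^a$ for all small $a$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) At a point of $P$ the gradients are linearly dependent, so the rank is at most $m-1<n$. Apply Lemma \ref{interior} and Theorem \ref{never}.

(ii) Let $q_1,\dots,q_{m-1}$ be an orthonormal basis of $e^\perp\subset\R^m$. Since $m-n\le n-1$, we can form the $m\times(n-1)$ matrices
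\[
A_0=[\,q_1\ \cdots\ q_{n-1}\,],\qquad A_1=[\,q_n\ \cdots\ q_{m-1}\ 0\ \cdots\ 0\,].
\]
For $x=(u,t)\in\R^{n-1}\times\R$ put
\[
F(u,t)=(1+\|u\|^2+t^2)\,e+A_0u+tA_1u .
\]
The rows of $A_1$ have norm at most $1$, so all eigenvalues of the Hessians are at least $1$.

For $\xi\in\R^{n-1}$ define
\[
\Phi_F(u,t,\xi)=JF(u,t)\binom{\xi}{1}=A_0\xi+A_1u+2te+tA_1\xi+2\ip{u}{\xi}e .
\]
The linear part of this map is onto $\R^m$. Let $R$ be a linear right inverse of it, so that $\Phi_F(Rw)=w+O(\|w\|^2)$. Choose $\varepsilon>0$ small, and then $\delta$ small compared with $\varepsilon$. The continuous map $w\mapsto w-\Phi_{\tilde F}(Rw)$ then sends the closed ball of radius $\varepsilon$ into itself. A fixed point gives $p$ and $\xi$ with $\|p\|=O(\varepsilon)$ and $J\tilde F(p)\binom{\xi}{1}=0$.

Let $\tilde A_0$ consist of the first $n-1$ columns of $J\tilde F(p)$. The last column equals $-\tilde A_0\xi$. The matrix $\tilde A_0$ is within $O(\varepsilon+\delta)$ of $A_0$, whose columns are orthonormal and orthogonal to $e$. So the projection $\lambda$ of $e$ onto $(\im\tilde A_0)^\perp$ is close to $e$, and hence positive. It satisfies $J\tilde F(p)^T\lambda=0$. Thus $p$ is a singular Pareto point of $\tilde F$, and Theorem \ref{trap} applies.
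\end{proof}

\section{Examples}

\subsection{A weak sharp minimum is not sufficient}

Theorem 4.3.3 and the theorem of Section 6 in \cite{PAVO} concern nonnegative convex objectives and the iteration with a fixed weight and no constraint. They assume that, for some $\bar x\in P$ and $\tau>0$,
\begin{equation}\label{sharp}
F(x)-F(\bar x)\notin B\big(0,\tau\, d(x,W)\big)-\R^m_+\qquad\text{for all }x\notin W=\{y:F(y)=F(\bar x)\}.
\end{equation}
They conclude that a Pareto optimal point is reached in finitely many iterations. The following example shows that this conclusion can fail. It has a rank drop of the kind seen in \cite[Example 3.4]{HHIKT}.

\begin{example}
On $\R^2$ put $f(u,t)=1+u^2+t^2$ and
\[
F_1=f+u,\qquad F_2=f+ut,\qquad F_3=f-u-ut .
\]
These quadratics are positive and strongly convex. At $\bar x=(-\frac14,0)$ their gradients are
\[
(\tfrac12,0),\qquad(-\tfrac12,-\tfrac14),\qquad(-\tfrac32,\tfrac14).
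\]
They span $\R^2$, and their combination with coefficients $(4,1,1)$ is zero. By convexity there is $\tau>0$ with
\[
\max_i\big(F_i(x)-F_i(\bar x)\big)\ge\max_i\ip{\nabla F_i(\bar x)}{x-\bar x}\ge2\tau\|x-\bar x\|\qquad\text{for all }x.
\]
So $\bar x\in P$, $W=\{\bar x\}$, and \eqref{sharp} holds.

Take $z=e/\sqrt3$, $\alpha_k=2\sqrt3$ and $x^0=(0,1)$. Since $\ip{F}{z}=\sqrt3f$, the exact unconstrained proximal iterates are
\[
x^k=(0,2^{-k}),\qquad F(x^k)=(1+4^{-k})\,e\succ F(0).
\]
No iterate is even weakly Pareto optimal. All three objectives decrease, so this sequence is also the {\bf SPP} run.

Its limit $0$ is a singular Pareto point, as Theorem \ref{necessary} requires. On the other hand $\rank JF(\bar x)=2$, so $P$ has an interior point. By Theorem \ref{dichotomy}, random weights give almost sure termination on this problem from every starting point.
\end{example}

\subsection{Analyticity is needed}

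\begin{example}
Let $\psi\in C^\infty(\R^2)$ have compact support in $\{u>0\}$, with $\partial_t\psi(\frac12,0)\ne0$. For small $\varepsilon>0$ the functions
\[
F_1=(u-1)^2+t^2,\qquad F_2=(u+1)^2+t^2,\qquad F_3=u^2+t^2+\varepsilon\psi(u,t)
\]
are strongly convex. At $(\frac12,0)$ the first two gradients have opposite directions, and the Jacobian has rank $2$. By Lemma \ref{interior}, $P$ has an interior point.

Near the origin, which belongs to $S$, the set $P$ coincides with $\{t=0\}$, and the Jacobian has rank $1$ on it. Theorem \ref{never} gives an open set of starting points from which no run terminates. So Theorem \ref{dichotomy}(i) does not extend to $C^\infty$ objectives.
\end{example}

\section{Conclusion}

For regular objectives and prescribed data satisfying $\bf(A_3)$, singular Pareto points are the only obstruction to finite termination of the {\bf SPP} algorithm, and no continuous rule removes them. For analytic regular objectives, random weights give almost sure termination from every starting point exactly when the Pareto set has interior. For generic smooth regular problems, they lower the required number of objectives from $2n$ to $n+1$.

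We have not bounded the expected stopping time for random weights. We also do not know whether a generic constant weight gives termination from almost every starting point on generic problems with $n<m<2n$. For nonsmooth quasiconvex objectives, a characterization of finite termination remains open.

\end{document}
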